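# THE MULTI-ARMED BANDIT PROBLEM WITH MARKOVIAN REWARDS: THE LIMIT OF NON-PARAMETRIC EFFICIENCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan (2020) showed that subsample-mean comparison (SSMC) attains the Lai–Robbins bound for independent rewards from an unspecified exponential family, and that it has logarithmic regret for certain Markovian rewards. We determine how much of the efficiency survives when the arms are stationary hidden Markov chains from an unspecified exponential family of kernels. We assume a Doeblin condition and exponential concentration of sample means. SSMC remains efficient for finite or reversible chains. However, for each $\epsilon>0$, any procedure that is efficient for all finite chains has regret at least $N^{1-\epsilon}$ at infinitely many horizons $N$ in some countable-state example with 0–1 rewards. When all kernels have Doeblin mass at least $\lambda\in(0,1)$, the smallest continuous function of the Kullback–Leibler rate $D$ that can be guaranteed as the coefficient of $\log N$ in the expected sample size of an inferior arm is $\max\{1/D,\,1/|\log(1-\lambda)|\}$. We attain it with a subsampling procedure that knows neither the family nor $\lambda$.

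## 1. Introduction

Lai and Robbins (1985) showed that a uniformly good allocation procedure spends, asymptotically, at least $(\log N)/D$ of its first $N$ observations on an inferior arm. Here $D$ is the Kullback–Leibler (KL) information of that arm relative to an optimal arm. Anantharam, Varaiya and Walrand (1987) extended the bound to one-parameter families of finite Markov chains, with $D$ an information rate. Moulos (2020) attained it by upper confidence bounds in a specified exponential family of finite chains. Tekin and Liu (2010) obtained logarithmic regret for finite chains from a sample-mean index.

Chan (2020), building on the subsampling idea of Baransi, Maillard and Mannor (2014), found that for independent rewards the exponential family need not be specified. His procedure SSMC is efficient in all one-parameter natural exponential families at once. Baudry, Kaufmann and Maillard (2020) and Baudry, Russac and Cappé (2021) gave other subsampling procedures with this property.

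Chan also considered hidden Markov rewards. Under a Doeblin condition, a concentration condition and a comparison of lower tails, he showed that SSMC has logarithmic regret. He did not identify the constant. His two results suggest a common extension, namely that SSMC, or some other non-parametric procedure, is efficient in every exponential family of Doeblin chains.

We show that this extension is false for every procedure, and we find the bound that replaces it. All results are for stationary arms from one exponential family of kernels, under Chan's Doeblin and concentration conditions.

- SSMC is efficient if the chains are finite, or if the optimal chains also satisfy the Doeblin condition in reversed time (Theorem 1).
- Efficiency for all finite chains forces nearly linear regret, along a subsequence of horizons, in some countable-state example with 0–1 rewards (Theorem 2).
- A new procedure takes asymptotically at most $(\log N)/\min(D,\kappa)$ observations from an inferior arm, where $\kappa=-\log(1-\lambda)$ and $\lambda$ is the Doeblin mass. It is given neither the family nor $\lambda$ (Theorem 3).
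- No smaller continuous function of $D$ can be guaranteed, even if $\lambda$ is known. Guaranteeing a coefficient $c<1/\kappa$ on finite chains with large $D$ forces polynomial regret elsewhere, and the best possible exponent is $1-c\kappa$ (Theorem 4 and Corollary 1).

Two recent negative results concern other models. Ramdas (2026) used a category argument to exhibit a class of independent rewards in which no procedure attains the information bound everywhere. Hira, Boone, Ayesta and Verloop (2026) obtained a super-logarithmic lower bound in a different model with unobserved Markov states. In our model logarithmic regret is always attainable, and the question is its constant.

The paper is organized as follows. Section 2 describes the model and the procedures. Section 3 deals with efficiency and Section 4 with the best logarithmic bound. Section 5 is a short discussion. The proofs are in Section 6.

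## 2. Subsample comparisons

There are $K\ge2$ arms. Arm $k$ is a stationary Markov chain $(X_{kt})$ on a measurable space $\mathcal X$, with kernel $P_k$ and invariant law $\pi_k$. The chains are independent. The $t$th observation from arm $k$ is the reward $Y_{kt}=y(X_{kt})$, where $y$ is a real measurable function. The states are not observed. Rewards that are random given the state, as in Chan (2020), are covered by making the reward part of the state.

We assume that $\mu_k=EY_{k1}$ is finite. Let $\mu_*=\max_k\mu_k$ and $\Xi=\{\ell:\mu_\ell=\mu_*\}$. Let $\bar Y_{k,t:u}$ be the average of $Y_{kt},\dots,Y_{ku}$, and let $\bar Y_{kt}=\bar Y_{k,1:t}$.

A procedure chooses arms using past rewards and independent randomization, without knowing the horizon. If $N_k$ of its first $N$ observations are from arm $k$, its regret is
$$R_N=\sum_{k=1}^K(\mu_*-\mu_k)EN_k .$$

The arms belong to one exponential family of kernels [Miller (1961), Ney and Nummelin (1987)] if
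$$P_k(x,dx')=e^{\theta_ky(x')-\psi_k}\,\frac{h_k(x')}{h_k(x)}\,P_0(x,dx'),\qquad 1\le k\le K, \tag{2.1}$$
for a kernel $P_0$, real numbers $\theta_k,\psi_k$ and measurable functions $h_k:\mathcal X\to(0,\infty)$. We call $P_k$ a *tilt* of $P_0$ with parameter $\theta_k$. Independent rewards from an exponential family correspond to $h_k\equiv1$, with $P_0(x,\cdot)$ not depending on $x$.

We retain the first two of Chan's three conditions.

**(C1)** For each $k$ there are $\lambda_k\in(0,1]$ and a probability measure $\nu_k$ such that $P_k(x,\cdot)\ge\lambda_k\nu_k$ for all $x$.

**(C2)** For each $\epsilon>0$ there are $b,Q>0$ such that $P(|\bar Y_{kt}-\mu_k|\ge\epsilon)\le Qe^{-bt}$ for all $k$ and $t$.

Under (C1), condition (C2) holds whenever the rewards are bounded; see the Appendix.

A *configuration* is a $K$-tuple of arms satisfying (2.1), (C1) and (C2). It is *finite* if $\mathcal X$ is finite. Let $\mathcal E$ be the class of all configurations. Let $\mathcal E_\lambda$ be the subclass in which (C1) holds with $\lambda_k=\lambda$ for all $k$.

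The information rate between two arms is
$$D(k|\ell)=\iint\log\frac{dP_k(x,\cdot)}{dP_\ell(x,\cdot)}(x')\,P_k(x,dx')\,\pi_k(dx).$$
For $k\notin\Xi$ let $D_k=D(k|\ell)$ with $\ell\in\Xi$. By Lemma 1 below, $D_k$ is positive, finite and independent of $\ell$. In line with the lower bounds cited in Section 1, we call a procedure *efficient* at a configuration if
$$\limsup_{N\to\infty}\frac{EN_k}{\log N}\le\frac1{D_k},\qquad k\notin\Xi .$$

### 2.1. Review of subsample-mean comparisons

Fix a non-negative increasing sequence $c_n$ with $c_n=o(\log n)$ and $c_n/\log\log n\to\infty$.

SSMC proceeds in rounds. Round 1 takes one observation from each arm. At the start of round $r\ge2$ let $n_k=n_k^r$ be the sample size of arm $k$, and let $n=\sum_kn_k$.

1. The leader $\zeta=\zeta^r$ is an arm with the largest sample size. Ties go to the larger sample mean, then to the previous leader, and are then broken at random.
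2. Each $k\ne\zeta$ challenges the leader. Write $v=n_k$ and $m=n_\zeta$. If $v=m$, the challenger loses. If $v<m$, it wins when $v<c_n$ or
$$\bar Y_{kv}\ge\bar Y_{\zeta,t:(t+v-1)}\quad\text{for some }1\le t\le m-v+1 .$$
3. Each winning challenger is sampled once. If there is none, the leader is sampled once.

In round $r$ we have $r\le n\le Kr$ and $r/K\le m\le r$. Also $N_k\le n_k^{N+1}$, so it suffices to bound $En_k^r$.

### 2.2. Subsample-suffix comparisons

A Markov arm may begin in a misleading state and stay misleading until it first regenerates. The regeneration time is not observed, so we compare all long suffixes of the challenger's rewards with the leader. We also use the leader's rewards to estimate how long a misleading start can last.

Consider tuples $\tau=(u,v,z_0,\dots,z_v)$, with $u,v$ positive integers and $z_0,\dots,z_v$ rational. For the first $u+v$ rewards of arm $k$ define
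$$G_0=\{Y_{k1}+\dots+Y_{ku}>z_0\},\qquad G_w=\{\bar Y_{k,(u+v-w+1):(u+v)}<z_w\},\quad 1\le w\le v .$$
The *persistence* $\rho_k$ of arm $k$ is the least $\rho\in[0,1]$ such that, for every $\tau$,
$$P(G_0\cap G_1\cap\dots\cap G_v)\le P(G_0)\Big[\rho^v+\sum_{w=1}^v\rho^{v-w}P(G_w)\Big], \tag{2.2}$$
where $0^0=1$. The least value exists because the right side is continuous and non-decreasing in $\rho$, and (2.2) holds at $\rho=1$. We show in Lemma 2 that $\rho_k\le1-\lambda_k$. Unlike $\lambda_k$, the persistence is determined by the law of the rewards.

To estimate it, fix an enumeration of the tuples. Given the first $m$ rewards of arm $k$, form $\lfloor\sqrt m\rfloor$ consecutive segments of length $\lfloor\sqrt m\rfloor$. Among the first $\lfloor\log m\rfloor$ tuples, keep those with $u+v\le\log m$. For each of them, replace every probability in (2.2) by the proportion of segments whose first $u+v$ rewards satisfy the event, and add $m^{-1/8}$ to the right side. Let $\hat\rho_{km}$ be the least $\rho\in[0,1]$ satisfying all the resulting inequalities.

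**Subsample-suffix comparison (SSSC).** Follow steps 1–3, but let a challenger with $v<m$ also win in each of the following cases.

(i) $\hat\rho_{\zeta m}^{\,v}>1/m$.

(ii) For some integers $w$ and $t$ with $\sqrt v\le w\le v$ and $1\le t\le\min(m^{w/v},\,m-w+1)$,
$$\bar Y_{k,(v-w+1):v}\ge\bar Y_{\zeta,t:(t+w-1)} .$$

The exponent $w/v$ balances two risks. If (i) fails, the estimated chance that a misleading start lasts $v-w$ steps is at most $m^{-(v-w)/v}$. The comparison in (ii) supplies, up to logarithms, the remaining factor $m^{-w/v}$.

For $c>0$, let SSSC$(c)$ be the variant in which (i) is replaced by $v<c\log m$.

## 3. Efficiency

We begin with the cases in which Chan's efficiency theorem does extend. The following condition is (C1) for the optimal chains in reversed time.

**(R)** For each $\ell\in\Xi$ there is a non-zero measure $\nu^*_\ell$ such that $\pi_\ell(dx)P_\ell(x,dx')\ge\nu^*_\ell(dx)\pi_\ell(dx')$.

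For reversible chains, and so for independent rewards, (R) follows from (C1).

**Theorem 1.** *SSMC is efficient at every configuration in $\mathcal E$ that is finite or satisfies* (R).

No change of procedure extends this to all of $\mathcal E$.

**Theorem 2.** *Suppose that a procedure is efficient at every finite configuration with rewards in $\{0,1\}$. Then for each $\epsilon>0$ there is a configuration in $\mathcal E$, with countably many states and rewards in $\{0,1\}$, at which*
$$R_N\ge N^{1-\epsilon}\quad\text{for infinitely many }N .$$
*In particular this holds for SSMC, and no procedure is efficient throughout $\mathcal E$.*

It follows that the lower-tail condition (C3) in Chan's Theorem 3 cannot be removed, even when the arms come from one exponential family.

In the example, a very long run of successes is followed by a misleading stretch of rewards. Tilting makes the run much more likely, and a stationary chain may have completed it just before the first observation. The optimal arm can therefore begin with a stretch that the leader has never displayed.

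## 4. Logarithmic regret

SSSC restores logarithmic regret on the whole class.

**Theorem 3.** *Consider a configuration in $\mathcal E$ whose optimal arms satisfy* (C1) *with mass $\lambda\in(0,1]$. Let $\kappa=-\log(1-\lambda)\in(0,\infty]$. Under SSSC,*
$$\limsup_{N\to\infty}\frac{EN_k}{\log N}\le\frac1{\min(D_k,\kappa)},\qquad k\notin\Xi .$$

Thus SSSC is efficient when $D_k\le\kappa$ for all $k\notin\Xi$. This includes independent rewards, for which $\kappa=\infty$. The next theorem shows that the cap at $\kappa$ is necessary, and gives the cost of ignoring it.

**Theorem 4.** *Let $0<\lambda<1$, $\kappa=-\log(1-\lambda)$ and $0<c<1/\kappa$.*

(a) *Let $I\subset(\kappa,\infty)$ be a non-empty open interval. Suppose that a procedure satisfies $\limsup_N EN_k/\log N\le c$ for every finite configuration in $\mathcal E_\lambda$ and every $k\notin\Xi$ with $D_k\in I$. Then for each $\epsilon>0$ there is a configuration in $\mathcal E_\lambda$, with countably many states, at which*
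$$R_N\ge N^{1-c\kappa-\epsilon}\quad\text{for infinitely many }N .$$

(b) *SSSC$(c)$ satisfies $\limsup_N EN_k/\log N\le\max(c,1/D_k)$ for $k\notin\Xi$ at every finite configuration. It has $R_N=O(N^{1-c\kappa})$ at every configuration in $\mathcal E_\lambda$.*

By (b), the exponent in (a) cannot be increased when $I\subset(1/c,\infty)$.

**Corollary 1.** *Let $0<\lambda<1$ and let $\phi:(0,\infty)\to(0,\infty)$ be continuous. There is a procedure satisfying*
$$\limsup_{N\to\infty}\frac{EN_k}{\log N}\le\phi(D_k),\qquad k\notin\Xi,$$
*at every configuration in $\mathcal E_\lambda$ if and only if*
$$\phi(D)\ge\max\Big\{\frac1D,\ \frac1{|\log(1-\lambda)|}\Big\}\quad\text{for all }D>0 .$$

## 5. Discussion

The loss appears already on finite chains. Suppose that a procedure has regret $o(N^\epsilon)$, for every $\epsilon>0$, throughout $\mathcal E_\lambda$ with $\lambda<1$. Apply Theorem 4(a) with $I=(D,\infty)$ and $D$ large. It shows that the procedure exceeds the coefficient $1/D_k$ by arbitrarily large factors at finite configurations. SSMC is efficient at those configurations, and pays with polynomial regret elsewhere.

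Our lower bounds concern guarantees over a class, and the unfavorable configuration depends on the procedure. They use the stationary start of Chan's model. The example for Theorem 4(a) has rewards that are unbounded above, and we have not determined the best constant for rewards in a known bounded interval. The estimator $\hat\rho_{km}$ is designed for the asymptotic argument, and we make no claim about its performance at moderate horizons.

## 6. Proofs of Theorems 1–4

We first give four supporting lemmas. Write $\|\cdot\|$ for total variation distance, the supremum being over events. A sequence is *negligible* if it tends to zero faster than every power of its index. Let $S_t=y(X_1)+\dots+y(X_t)$.

**Lemma 1.** *For arms $k$ and $\ell$ of a configuration, let $\delta=\theta_\ell-\theta_k$ and $\psi=\psi_\ell-\psi_k$.*

(a) *There is $\Gamma<\infty$ with the following property. For every $t$ and every common law of $X_0$, the likelihood ratio of $(X_0,\dots,X_t)$ under $P_\ell$ relative to $P_k$ lies between $\Gamma^{-1}e^{\delta S_t-t\psi}$ and $\Gamma e^{\delta S_t-t\psi}$.*

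(b) *The laws $\pi_k$ and $\pi_\ell$ are equivalent, and*
$$D(k|\ell)=\psi-\delta\mu_k,\qquad D(k|\ell)+D(\ell|k)=\delta(\mu_\ell-\mu_k). \tag{6.1}$$
*The value of $D(k|\ell)$ is the same for all $\ell\in\Xi$.*

(c) *If $\mu_k<\mu_\ell$, then $\delta>0$ and $D(k|\ell)>0$. Moreover, for all real $\omega$,*
$$P(\bar Y_{\ell t}\le\omega)\le\Gamma e^{-t(\psi-\delta\omega)}. \tag{6.2}$$

PROOF. Let $h=h_\ell/h_k$. Then $P_\ell(x,dx')=e^{\delta y(x')-\psi}h(x')h(x)^{-1}P_k(x,dx')$. Integrating and using (C1),
$$h(x)\ge\lambda_k\int e^{\delta y-\psi}h\,d\nu_k>0 .$$
Exchanging the arms bounds $1/h$ away from zero. The likelihood ratio equals $e^{\delta S_t-t\psi}h(X_t)/h(X_0)$, so (a) holds with $\Gamma=\sup h/\inf h$.

By (C1), any two probability measures $\alpha$ and $\alpha'$ satisfy
$$\|\alpha P_k-\alpha'P_k\|\le(1-\lambda_k)\|\alpha-\alpha'\|. \tag{6.3}$$
By (a), $\pi_\ell P_k^t\ll\pi_\ell P_\ell^t=\pi_\ell$. By (6.3), $\pi_\ell P_k^t\to\pi_k$ in total variation. Hence $\pi_k\ll\pi_\ell$, and the converse holds by symmetry.

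Since $\log h$ is bounded, its contributions to $D(k|\ell)$ cancel by stationarity, which gives (6.1). The rate $D(k|\ell)$ is non-negative, and it vanishes exactly when the two kernels agree almost everywhere under the invariant laws. By (6.1) any two optimal kernels agree in this sense, which completes (b).

If the kernels agree almost everywhere, then $\pi_k$ is invariant for $P_\ell$, and so $\mu_k=\mu_\ell$. Hence $\mu_k<\mu_\ell$ implies $D(k|\ell)>0$, and then $\delta>0$ by (6.1). Finally (6.2) follows from (a) with $X_0\sim\pi_\ell$. $\square$

Let $F_{kw}(z)=P(\bar Y_{kw}<z)$.

**Lemma 2.** *Assume* (C1).

(a) $\rho_k\le1-\lambda_k$.

(b) *For each $\beta>0$, the probability that $e^{-\beta}\rho_k\le\hat\rho_{km}\le\rho_k$ fails is negligible as $m\to\infty$.*

(c) *Let $1\le w\le g$ be integers, let $M\ge1$, and let $T=\min_{1\le t\le M}\bar Y_{k,t:(t+w-1)}$. Then*
$$EF_{kw}(T)\le 2g/M+M(1-\lambda_k)^g .$$

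PROOF. We split the chain as in Nummelin (1978). At each step, with probability $\lambda_k$ and independently of the past, the chain *regenerates*, meaning that its next state is drawn from $\nu_k$. Otherwise it moves according to the residual kernel.

(a) Condition on the first $u$ states. With probability $(1-\lambda_k)^v$ there is no regeneration at times $u+1,\dots,u+v$. With probability $\lambda_k(1-\lambda_k)^{v-w}$ the first one occurs at time $u+v-w+1$. In that case the last $w$ states form a chain whose first state has law $\nu_k$. Since $\lambda_k\nu_k\le\pi_k$, the conditional probability of $G_w$ is then at most $P(G_w)/\lambda_k$. Summing over $w$ gives (2.2) with $\rho=1-\lambda_k$.

For (b) and (c), consider $J$ windows of rewards, each beginning at least $g$ steps after the preceding one ends. By (6.3) and the Markov property, their joint law is within $J(1-\lambda_k)^g$ of the product of their marginal laws.

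(b) The estimator uses $O((\log m)^2)$ proportions. By the preceding remark and Hoeffding's inequality, each differs from its expectation by more than $m^{-1/6}$ with probability at most
$$2\exp(-2\lfloor\sqrt m\rfloor m^{-1/3})+\sqrt m\,(1-\lambda_k)^{\lfloor\sqrt m\rfloor-\log m}.$$
This is negligible. Suppose that no such deviation occurs. Then passing from probabilities to proportions changes the difference between the two sides of (2.2) by at most $(2v+2)m^{-1/6}$, uniformly in $\rho$. For large $m$ this is at most $m^{-1/8}$, so $\hat\rho_{km}\le\rho_k$.

If $\rho_k>0$, some fixed tuple violates (2.2) at $\rho=e^{-\beta}\rho_k$. For large $m$ this tuple is used by the estimator, and its violation exceeds $2m^{-1/8}$. Hence $\hat\rho_{km}>e^{-\beta}\rho_k$. If $\rho_k=0$, the lower bound is trivial.

(c) Keep only the windows starting at $t=1,1+2g,1+4g,\dots$ with $t\le M$. Their number $J$ satisfies $J\le M$ and $J+1\ge M/(2g)$. Suppose that they were independent. The expectation of $F_{kw}$ at the minimum of their means would then be the probability that a specified one of $J+1$ i.i.d. variables is strictly the smallest. This is at most $1/(J+1)$. Dependence adds at most $J(1-\lambda_k)^g$. $\square$

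The next lemma is the reason that $\lambda$ need not be known. It controls the start of the better arm through the persistence of the worse arm, which can be estimated while the worse arm leads.

**Lemma 3.** *Let $\mu_k<\mu_\ell$, with $\delta,\psi,\Gamma$ as in Lemma 1. For real $\omega$ and $z_1,\dots,z_v\in(-\infty,\infty]$,*
$$P\big(\bar Y_{\ell v}\le\omega,\ \bar Y_{\ell,(v-w+1):v}<z_w\text{ for }1\le w\le v\big)\le\Gamma^2e^{-v(\psi-\delta\omega)}H,$$
*where $H=\rho_k^v+\sum_{w=1}^v\rho_k^{v-w}F_{kw}(z_w)$.*

PROOF. Let $G=G_1\cap\dots\cap G_v$, and write $E_k$ for expectation under the stationary chain of arm $k$. By monotone limits, (2.2) at $\rho=\rho_k$ extends to real $z_0$ and to $z_w\in(-\infty,\infty]$. Multiply it by $\delta e^{\delta z_0-u\psi}$ and integrate over $z_0\in\mathbb R$. This gives
$$E_k\big(e^{\delta S_u-u\psi}\mathbf 1_G\big)\le H\,E_ke^{\delta S_u-u\psi}\le\Gamma H ,$$
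where the last step uses Lemma 1(a).

Now run the kernel $P_\ell$ from $X_0\sim\pi_k$. Let $p_u$ be the probability that rewards $u+1,\dots,u+v$ satisfy the event in the statement. By Lemma 1(a),
$$p_u\le\Gamma e^{v(\delta\omega-\psi)}E_k\big(e^{\delta S_u-u\psi}\mathbf 1_G\big)\le\Gamma^2e^{-v(\psi-\delta\omega)}H .$$
By (6.3), $p_u$ tends to the stationary probability as $u\to\infty$. $\square$

Fix $\ell\in\Xi$, and let
$$A^r=\{\zeta^r\notin\Xi\},\qquad C^r=A^r\cap\{\text{arm }\ell\text{ is not sampled in round }r\}.$$
The following is a version of Lemma 2 of Chan (2020), and the counting argument is his.

**Lemma 4.** *Under* (C2), *for each procedure of Section 2, there is a negligible sequence $e_r$ such that*
$$P(A^r)\le\frac4r\sum_{s=\lfloor r/4\rfloor}^{r-1}P(C^s)+e_r,\qquad r\ge8 .$$

PROOF. Let $s_0=\lfloor r/4\rfloor$. Suppose that $\zeta^s$ is optimal and $\zeta^{s+1}$ is inferior for some $s\ge s_0$. Then $\zeta^s$ was not sampled in round $s$, so the largest sample size did not change. In round $s+1$ the two arms therefore have a common sample size $u\ge s_0/K$, and the sample mean of the inferior arm is at least that of the optimal arm. By (C2) and a sum over $u$, this has negligible probability.

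Otherwise, on $A^r$, the leader is inferior in all rounds $s_0,\dots,r-1$. Let $J$ be the number of these rounds in which $C^s$ occurs. The difference $\max_jn_j^s-n_\ell^s$ is non-negative and is at most $s_0$ at $s=s_0$. It rises by at most one when $C^s$ occurs, and falls by one otherwise. Hence $0\le s_0+J-(r-s_0-J)$, so $J\ge r/4$. Markov's inequality completes the proof. $\square$

### 6.1. Proofs of Theorems 1, 3 and 4(b)

**Lemma 5.** *Consider a configuration in $\mathcal E$.*

(a) *If it is finite or satisfies* (R), *then $P(C^r)=o(r^{-1})$ under each procedure of Section 2.*

(b) *Under SSSC, $P(C^r)=o(r^{-1})$.*

(c) *If it lies in $\mathcal E_\lambda$ and $c\kappa<1$, where $\kappa=-\log(1-\lambda)$, then $P(C^r)=o(r^{-c\kappa})$ under SSSC$(c)$.*

PROOF. It suffices to consider $C^r\cap\{\zeta^r=k\}$ for a fixed $k\notin\Xi$. Use the notation of Lemma 1, and choose $\omega>\mu_k$ such that $2\beta:=\psi-\delta\omega>0$. Let $r$ be large, and put
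$$g=\lceil(\log r)^2\rceil,\qquad M=\frac r{2K},\qquad v=n_\ell^r,\qquad m=n_k^r .$$

Arm $\ell$ has lost its challenge, so $\bar Y_{\ell v}\le\bar Y_{kv}$. This follows from the tie-breaking rule if $v=m$, and from the comparison at $t=1$ if $v<m$. By (C2), the case $v>g$ has negligible probability.

Let $v\le g$. Then $v<m$ and $v\ge c_r$. Averaging the comparisons over disjoint windows gives $\bar Y_{\ell v}<\bar Y_{ku}$, where $u=v\lfloor m/v\rfloor\ge M$. By (C2), we therefore have $\bar Y_{\ell v}\le\omega$ outside an event of negligible probability.

For fixed integers $1\le w\le v\le g$ define
$$T_{vw}=\min_{1\le t\le M^{w/v}}\bar Y_{k,t:(t+w-1)} .$$
These variables are independent of the rewards of arm $\ell$. By Lemma 2(c), for large $r$,
$$EF_{kw}(T_{vw})\le3gM^{-w/v}. \tag{6.4}$$
Also $M^{w/v}\le\min(m^{w/v},m-w+1)$. A loss therefore implies $\bar Y_{\ell v}<T_{vv}$. Under SSSC and SSSC$(c)$ it further implies
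$$\bar Y_{\ell,(v-w+1):v}<T_{vw}\quad\text{for all }\sqrt v\le w\le v. \tag{6.5}$$

(a) We claim that $\pi_\ell\le\Gamma'e^{\delta y-\psi}\pi_k$ for some constant $\Gamma'$. For finite $\mathcal X$ this follows from the equivalence of the two laws. Under (R), let $f=d\pi_k/d\pi_\ell$. By Lemma 1(a), for any measurable set $A$,
$$\pi_k(A)=\int f(x)P_k(x,A)\,\pi_\ell(dx)\ge\Gamma^{-1}\Big(\int f\,d\nu^*_\ell\Big)\int_Ae^{\psi-\delta y}\,d\pi_\ell .$$
Here $\int f\,d\nu_\ell^*>0$, because $\nu_\ell^*\le\pi_\ell$ and $f>0$ almost everywhere. This proves the claim.

Apply Lemma 1(a) to the remaining $v-1$ steps. The stationary likelihood ratio of $(X_1,\dots,X_v)$ is then at most $\Gamma\Gamma'e^{\delta S_v-v\psi}$. By (6.4),
$$P(\bar Y_{\ell v}\le\omega,\ \bar Y_{\ell v}<T_{vv})\le3\Gamma\Gamma'e^{-2\beta v}g/M .$$
The sum over $c_r\le v\le g$ is $o(r^{-1})$, since $c_r/\log\log r\to\infty$.

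(b) and (c). Let $\alpha=1$ in case (b) and $\alpha=c\kappa$ in case (c). Outside an event of negligible probability, a loss requires
$$\rho_k^v\le e^{\beta v}M^{-\alpha}. \tag{6.6}$$
In case (b) this follows from $\hat\rho_{km}^{\,v}\le1/m$ and Lemma 2(b), summed over $m\ge r/K$. In case (c) it follows from $v\ge c\log m$ and $\rho_k\le e^{-\kappa}$.

Fix $v\le g$ satisfying (6.6). Condition on arm $k$ and apply Lemma 3, with $z_w=T_{vw}$ for $w\ge\sqrt v$ and $z_w=\infty$ otherwise. By (6.4), the probability that both $\bar Y_{\ell v}\le\omega$ and (6.5) hold is at most
$$\Gamma^2e^{-2\beta v}\Big[\sum_{0\le w<\sqrt v}\rho_k^{v-w}+3g\sum_{\sqrt v\le w\le v}\rho_k^{v-w}M^{-w/v}\Big]. \tag{6.7}$$

By (6.6) and $\alpha\le1$, each term of the second sum is at most $e^{\beta v}M^{-\alpha}$. The first sum vanishes if $\rho_k=0$. Otherwise each of its terms is at most $\rho_k^{-\sqrt v}e^{\beta v}M^{-\alpha}$. Thus (6.7) is $O(ge^{-\beta v/2}r^{-\alpha})$, uniformly in $v$. Summing over $v\ge c_r$ gives $o(r^{-\alpha})$. $\square$

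**Lemma 6.** *Let $k\notin\Xi$. Let $\xi=1/D_k$ for SSMC, $\xi=\max(c,1/D_k)$ for SSSC$(c)$, and $\xi=1/\min(D_k,\kappa)$ for SSSC, with $\kappa$ as in Theorem 3. For each $\epsilon>0$,*
$$En_k^r\le(1+\epsilon)\xi\log r+\sum_{s=2}^{r-1}P(A^s)+O(1).$$

PROOF. Let $v_r=(1+\epsilon)\xi\log r$ and $D'=D_k/(1+\epsilon)$. By (6.1) and (6.2), there are $\omega>\mu_k$ and $D''>D'$ such that $P(\bar Y_{jw}\le\omega)=O(e^{-wD''})$ for all $j\in\Xi$.

For $v\ge v_r$, let $W_v$ be the event that
$$\bar Y_{k,(v-w+1):v}\ge\bar Y_{j,t:(t+w-1)}\quad\text{for some }j\in\Xi,\ \sqrt v\le w\le v,\ 1\le t\le r^{w/v}.$$
Note that $r^{w/v}\le e^{wD'}$. Compare both sides with $\omega$, and use stationarity and (C2). For some $b,b'>0$,
$$P(W_v)\le\sum_{w\ge\sqrt v}O\big(e^{-bw}+e^{-w(D''-D')}\big)=O(e^{-b'\sqrt v}),$$
uniformly in $r$. Hence $\sum_{v\ge v_r}P(W_v)=O(1)$.

For SSSC, let $U^s$ be the event that $\hat\rho_{jm}>e^{-\kappa}$ for some $j\in\Xi$ and $m\ge s/K$. By Lemma 2(a) and (b), $\sum_sP(U^s)<\infty$. For the other procedures let $U^s$ be empty.

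Take $r$ so large that $v_r\ge c_{Kr}$. Suppose that arm $k$ has $v\ge v_r$ observations and is sampled in a round $s<r$ in which neither $A^s$ nor $U^s$ occurs. It cannot have won through $v<c_n$. It cannot have won through (i) under SSSC, since $e^{-\kappa v}\le1/r\le1/m$. It cannot have won through $v<c\log m$ under SSSC$(c)$. So $W_v$ occurs.

Arm $k$ is sampled at most once at each sample size $v$. Therefore
$$n_k^r\le v_r+1+\sum_{v\ge v_r}\mathbf 1_{W_v}+\sum_{s=2}^{r-1}(\mathbf 1_{A^s}+\mathbf 1_{U^s}),$$
and we take expectations. $\square$

By Lemma 4, the sum $\sum_{s<r}P(A^s)$ is $o(\log r)$ in cases (a) and (b) of Lemma 5. It is $O(r^{1-c\kappa})$ in case (c). Theorems 1, 3 and 4(b) now follow from Lemma 6. $\square$

### 6.2. Proof of Theorem 2

Both lower bounds rest on one observation. For $L<N$, the event $\{N_1\le L\}$ is determined by the first $L$ rewards of arm 1, the first $N$ rewards of each other arm, and the randomization of the procedure.

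We label the states of a success-run chain in stages, so as to defeat the given procedure. Ryabko (1988) used this device for prediction. Here the finite stages and their limit must also give configurations of the form (2.1).

Fix $0<\gamma<\min(\frac12,\frac\epsilon4)$. Choose $0<\lambda\le\frac12$ so small that
$$4\log(2/\gamma)\le\gamma\log(1/\lambda). \tag{6.8}$$
Put $\rho=1-\lambda=e^{-\kappa}$, and define $\delta>0$ by $\lambda+\rho e^\delta=1/\gamma$. On $\{0,1,2,\dots\}$ let
$$P(x,0)=\lambda,\qquad P(x,x+1)=\rho .$$
The invariant law is $\pi(x)=\lambda\rho^x$. Start with $y(0)=0$ and $y(x)=1$ for $x\ge1$. Each stage rewrites $y$ on one finite block of states, lying beyond state 1 and beyond all earlier blocks.

*A stage.* The current $y$ equals 1 from some state on. Merging those states gives a finite irreducible chain with the same reward process. Let $P^-$ be its Perron–Frobenius tilt with parameter $-a<0$. Write $e^{\psi(-a)}$ for the eigenvalue and $\mu(-a)$ for the mean reward. The tilt satisfies (C1), because $P^-(x,0)>0$ for each of the finitely many states $x$.

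As $a\to\infty$, the matrix $P(x,x')e^{-ay(x')}$ tends to $P(x,x')\mathbf 1_{\{y(x')=0\}}$. State 1 and the merged state have reward 1, so the only cycle of the limit matrix is the loop at 0. Hence $\psi(-a)\to\log\lambda$. The information rate between the tilts $-a$ and $-a/2$ is non-negative, so (6.1) gives
$$0\le a\mu(-a)\le2[\psi(-a/2)-\psi(-a)]\to0 .$$

Give arm 1 the kernel $P^-$ and the other arms the merged kernel $P$. For large $a$, arm 1 is inferior and
$$D_1=-\psi(-a)-a\mu(-a)>\tfrac12\log(1/\lambda).$$
Fix such an $a$. The procedure is efficient at this finite configuration. Put
$$L=\Big\lceil\frac{4\log N}{\log(1/\lambda)}\Big\rceil,\qquad g=\Big\lceil\frac{2\log N}\kappa\Big\rceil .$$
By Markov's inequality, $P(N_1\le L)\ge\frac12$ for all large $N$. Choose such an $N$, larger than those of earlier stages, and such that

- $N\ge\max(4K,2L)$;
- $g$ exceeds $1/(\lambda\gamma)$ and every state in an earlier block;
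- $e^{\delta Z}\le N^\gamma$, where $Z$ is the total length of the earlier blocks.

By averaging, there is a string $(u_1,\dots,u_L)\in\{0,1\}^L$ such that $P(N_1\le L)\ge\frac12$ when the first $L$ rewards of arm 1 are set equal to it. Define $y(g+i)=u_i$ for $1\le i\le L$. This ends the stage.

*The limiting configuration.* Let $y$ now be the labelling after all stages. For $e^\psi>\rho e^\delta$ let
$$h(x)=\sum_{n\ge0}\lambda\rho^n\exp\{\delta[y(x+1)+\dots+y(x+n)]-(n+1)\psi\}.$$
The value $h(0)$ is finite and continuous in $\psi$. At $e^\psi=1/\gamma$ it is at most 1, as we see by replacing every reward by 1. As $e^\psi\downarrow\rho e^\delta$, its limit is at least $g\lambda\gamma>1$, with $g$ taken from the first stage. So we may choose $\psi$ with $h(0)=1$ and $\rho e^\delta<e^\psi\le1/\gamma$.

Let $q=\rho e^{\delta-\psi}$, so that $1-\lambda\gamma\le q<1$. We have
$$h(x)=\lambda e^{-\psi}h(0)+\rho e^{\delta y(x+1)-\psi}h(x+1),\qquad \lambda e^{-\psi}\le h(x)\le\frac{\lambda e^{-\psi}}{1-q}.$$
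Therefore
$$P^+(x,x')=e^{\delta y(x')-\psi}\frac{h(x')}{h(x)}P(x,x')$$
is a stochastic kernel, and $P^+(x,0)\ge1-q$ for all $x$.

Give arm 1 the kernel $P^+$ and the other arms the kernel $P$. This is a configuration in $\mathcal E$. Since $e^\psi>1/\gamma-\lambda>1$, we have $P^+(0,0)=\lambda e^{-\psi}\ne P(0,0)$. By (6.1), the mean of arm 1 exceeds that of the other arms by some $\Delta>0$.

*The regret.* Consider any stage, with its $N,L,g,Z$ and its string. The final labelling agrees on $\{0,\dots,g\}$ with the one in force at the start of that stage. A stationary $P$-chain exceeds $g$ within $N$ observations with probability at most $N\rho^g\le1/N$. So if arm 1 begins with the string, then $N_1\le L$ with probability at least $\frac12-\frac KN\ge\frac14$.

Extend the stationary $P^+$-chain to negative times. Arm 1 begins with the string if this chain is at 0 at time $-g$ and then climbs for $g+L$ steps. The invariant mass at 0 is at least $1-q$, so this event has probability at least
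$$(1-q)\,h(g+L)\prod_{x=1}^{g+L}\rho e^{\delta y(x)-\psi}\ \ge\ (1-q)\lambda\gamma\;q^g\,e^{-\delta Z}\,(\gamma/2)^L .$$

Since $q\ge1-\lambda\gamma\ge\rho^\gamma$, we have $q^g\ge\rho N^{-2\gamma}$. By (6.8), $(\gamma/2)^L\ge(\gamma/2)N^{-\gamma}$. The probability is therefore at least $c_0N^{-4\gamma}$, where $c_0>0$ does not depend on the stage. Hence
$$R_N\ge\Delta(N-L)P(N_1\le L)\ge\tfrac18\Delta c_0N^{1-4\gamma}.$$
This exceeds $N^{1-\epsilon}$ at all sufficiently late stages. SSMC satisfies the hypothesis of the theorem by Theorem 1. $\square$

### 6.3. Proof of Theorem 4(a)

To reach the exact constant we replace the long run by a single large reward. That reward leads into a hidden copy of the inferior chain, which survives each step with probability close to $1-\lambda$.

Let $\rho=1-\lambda$ and fix $D\in I$. Choose $c'>c$ and $0<\gamma<1$ such that
$$e^{-D}<\rho e^{-\gamma},\qquad\gamma+c'(\kappa+3\gamma)<c\kappa+\epsilon. \tag{6.9}$$
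Let $\eta=(1-c/c')/4$. Write $\mathbf e_x$ for the point mass at $x$, and $\alpha(f)$ for $\int f\,d\alpha$.

A *system* consists of a finite set $\mathcal X$, a reward function $y>-\gamma$, a probability measure $\nu$ and a stochastic matrix $B$. We require that $\mathcal X$ contain two states $0$ and $+$, with $y(0)=0$ and $y(+)=\log2$, and that
$$B(x,\cdot)(e^y)=1,\qquad B(x,\cdot)(e^{2y})\le4\quad\text{for all }x, \tag{6.10}$$
$$1\le\nu(e^y)<e^\gamma,\qquad\nu(e^{(1+\gamma/4)y})<2. \tag{6.11}$$
The kernel of the system is
$$P(x,\cdot)=\lambda\nu+\rho B(x,\cdot).$$
We start from $\mathcal X=\{0,+\}$, with $\nu=B(x,\cdot)=\mathbf e_0$.

New rows of $B$ are obtained as follows. Let $\alpha$ be a probability measure with $\alpha(e^{2y})\le1$. Then $m=\alpha(e^y)$ lies in $[e^{-\gamma},1]$. Put
$$\alpha^\sharp=\frac{\alpha+(1-m)\mathbf e_+}{2-m}.$$
This is a probability measure with $\alpha^\sharp(e^y)=1$ and $\alpha^\sharp(e^{2y})\le4$. Since $1/(2-m)\ge m$,
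$$\alpha^\sharp\ge e^{-\gamma}\alpha. \tag{6.12}$$

Each stage has two steps. Each step adds states, leaves the existing rewards and rows of $B$ unchanged, and mixes a new component into $\nu$. Every mixing weight after the first is chosen to be at most half the preceding one.

*Step 1: a finite configuration with $D_1\in I$.* Add a state $z$ whose reward is greater than $-\gamma$ and less than all existing rewards. In particular $y(z)<0$. Replace $\nu$ by $(1-s)\nu+s\mathbf e_z^\sharp$, and set
$$B(z,\cdot)=t\mathbf e_z^\sharp+(1-t)\mathbf e_0 .$$
Then $P(z,z)=(\lambda s+\rho t)\mathbf e_z^\sharp(\{z\})$. By (6.9) and (6.12), for every small $s>0$ we can choose $t\in(0,1)$ with $P(z,z)=e^{-D}$. For small $s$, (6.10) and (6.11) continue to hold. Denote the resulting state space, measure and kernel by $\mathcal X^\circ$, $\nu^\circ$ and $P^\circ$.

As $a\to\infty$,
$$P^\circ(x,x')e^{-a[y(x')-y(z)]}\to P^\circ(x,z)\mathbf 1_{\{x'=z\}} .$$
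The limit matrix has rank one. Its non-zero eigenvalue $e^{-D}$ is simple, with strictly positive right eigenvector $P^\circ(\cdot,z)$. By continuity of a simple eigenvalue and its eigenvector, $P^\circ$ has a tilt $P^-$ with parameter $-a$ for all large $a$, and $P^-(x,\cdot)\to\mathbf e_z$ for every $x$.

Consequently the invariant law $\pi^-$ of $P^-$ tends to $\mathbf e_z$. The mean reward of $P^-$ tends to $y(z)$, which is below the mean reward of $P^\circ$. Its information rate relative to $P^\circ$ tends to $-\log P^\circ(z,z)=D$.

Fix $a$ so large that $P^-$ has the smaller mean, its information rate lies in $I$, and
$$P^-(x,z)\ge\lambda,\qquad P^-(x,\cdot)(e^{2y})\le1\quad\text{for all }x\in\mathcal X^\circ .$$
Then also $\pi^-(e^{2y})\le1$.

The configuration $(P^-,P^\circ,\dots,P^\circ)$ is finite and lies in $\mathcal E_\lambda$, with $D_1\in I$. Let $L=\lceil c'\log N\rceil$. By the hypothesis and Markov's inequality, at this configuration
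$$P(N_1\le L)\ge2\eta\quad\text{for all large }N. \tag{6.13}$$

*Step 2: a hidden copy.* For each $x\in\mathcal X^\circ$ add a copy $\tilde x$ with the same reward. For a measure $\alpha$ on $\mathcal X^\circ$, let $\tilde\alpha$ be its image on the copies. Add one further state $j$, with $y(j)=(2-\gamma)\log N$. Set
$$B(\tilde x,\cdot)=\big(\widetilde{P^-(x,\cdot)}\big)^\sharp,\qquad B(j,\cdot)=(\tilde\pi^-)^\sharp,$$
and replace $\nu^\circ$ by $(1-N^{-2})\nu^\circ+N^{-2}\mathbf e_j$.

The new rows satisfy (6.10). The quantity $\nu(e^y)$ stays at least 1 and increases by at most $N^{-\gamma}$. The quantity $\nu(e^{(1+\gamma/4)y})$ increases by at most $N^{-\gamma/2}$. Choose $N\ge\max(2L,2K/\eta)$ so large that (6.11), (6.13) and the halving rule all hold. This ends the stage.

*The limiting configuration.* Let $\mathcal X$ be the union of the state spaces. By the halving rule, the measures $\nu$ converge in total variation. Denote the limit again by $\nu$, and let $P(x,\cdot)=\lambda\nu+\rho B(x,\cdot)$. Fatou's lemma and uniform integrability give (6.11) with non-strict inequalities.

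By (6.10), the number
$$\Lambda=P(x,\cdot)(e^y)=\lambda\nu(e^y)+\rho$$
does not depend on $x$, and it lies in $[1,e^\gamma]$. Hence
$$P^+(x,x')=\Lambda^{-1}e^{y(x')}P(x,x')$$
is a tilt of $P$, with parameter 1 and $h\equiv1$. Each of its rows dominates the measure $\lambda\Lambda^{-1}e^y\nu$, whose mass is $1-\rho/\Lambda\ge\lambda$.

The rewards are bounded below. By (6.10) and (6.11), the integral of $e^{\gamma|y|/4}$ is bounded over the rows of both $P$ and $P^+$. So (C2) holds by the Appendix, and $(P^+,P,\dots,P)$ lies in $\mathcal E_\lambda$. The two kernels differ at every state. By (6.1), the mean of arm 1 exceeds that of the other arms by some $\Delta>0$.

*The regret.* Consider any stage, with its $N,L,j,P^\circ$ and $P^-$. The halving rule gives
$$\|\nu-\nu^\circ\|\le2N^{-2},\qquad\nu(\{j\})\ge\tfrac12N^{-2}.$$

We first compare the other arms. For $x\in\mathcal X^\circ$ we have $\|P(x,\cdot)-P^\circ(x,\cdot)\|\le2\lambda N^{-2}$. By (6.3), the invariant laws satisfy
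$$\|\pi-\pi^\circ\|\le2\lambda N^{-2}+\rho\|\pi-\pi^\circ\|,$$
so $\|\pi-\pi^\circ\|\le2N^{-2}$. The laws of the first $N$ states therefore differ by at most $2/N$. It follows that replacing $P^\circ$ by $P$ in arms $2,\dots,K$ lowers the probability in (6.13) by at most $2K/N\le\eta$.

We next compare arm 1. The invariant law of $P^+$ gives $j$ mass at least
$$\lambda\Lambda^{-1}e^{y(j)}\nu(\{j\})\ge\tfrac12\lambda e^{-\gamma}N^{-\gamma}.$$
By (6.12), together with $y>-\gamma$ and $\Lambda\le e^\gamma$,
$$P^+(j,\tilde x)\ge\rho e^{-3\gamma}\pi^-(x),\qquad P^+(\tilde x,\tilde x')\ge\rho e^{-3\gamma}P^-(x,x').$$
Restrict to paths that are at $j$ at time 0 and among the copies at times $1,\dots,L$. The stationary law of the first $L$ rewards under $P^+$ then dominates $p$ times their stationary law under $P^-$, where
$$p=\tfrac12\lambda e^{-\gamma}N^{-\gamma}e^{-(\kappa+3\gamma)L}\ge c_0N^{-\gamma-c'(\kappa+3\gamma)},$$
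and $c_0>0$ does not depend on the stage.

By the observation at the start of Section 6.2, $P(N_1\le L)\ge p\eta$ at the limiting configuration. Therefore
$$R_N\ge\tfrac12\Delta\eta c_0\,N^{1-\gamma-c'(\kappa+3\gamma)} .$$
The horizons of the stages tend to infinity. By (6.9), the right side exceeds $N^{1-c\kappa-\epsilon}$ at all sufficiently late stages. $\square$

### 6.4. Proof of Corollary 1

Sufficiency is Theorem 3. Conversely, suppose that a procedure has the stated guarantee. It then has logarithmic regret throughout $\mathcal E_\lambda$.

This class contains all configurations of independent $\mathrm N(\mu_k,1)$ rewards. For these, Lai and Robbins (1985) showed that regret $o(N^\epsilon)$, for all $\epsilon>0$ and all means, implies
$$\liminf_{N\to\infty}\frac{EN_k}{\log N}\ge\frac2{(\mu_*-\mu_k)^2}=\frac1{D_k},\qquad k\notin\Xi .$$
Hence $\phi(D)\ge1/D$ for all $D>0$.

Suppose that $\phi(D)<1/\kappa$ for some $D$, where $\kappa=-\log(1-\lambda)$. Then $D>\kappa$. By continuity there are $c<1/\kappa$ and a non-empty open interval $I\subset(\kappa,\infty)$ on which $\phi\le c$. Theorem 4(a), with $\epsilon<1-c\kappa$, contradicts logarithmic regret. $\square$

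## Appendix: Verification of (C2)

Suppose that a kernel $P$ satisfies (C1), and that $\sup_x\int e^{a|y|}\,dP(x,\cdot)<\infty$ for some $a>0$. Let $\mu$ be its stationary mean reward.

The function $Py$ is bounded. By (6.3), so is $V=\sum_{t\ge1}(P^ty-\mu)$, and $V-PV=Py-\mu$. Hence
$$d_t=y(X_t)-\mu+V(X_t)-V(X_{t-1})$$
are martingale differences, and the conditional expectations of $e^{a|d_t|}$ are uniformly bounded.

A second-order expansion gives a constant $C$ such that
$$E(e^{sd_t}\mid X_0,\dots,X_{t-1})\le e^{Cs^2},\qquad|s|\le a/2 .$$
The difference between $S_t-t\mu$ and $d_1+\dots+d_t$ is bounded. Chernoff's inequality, with $|s|$ small, therefore gives (C2).

## References

ANANTHARAM, V., VARAIYA, P. and WALRAND, J. (1987). Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays. Part II: Markovian rewards. *IEEE Trans. Automat. Control* **32** 977–982.

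BARANSI, A., MAILLARD, O.-A. and MANNOR, S. (2014). Sub-sampling for multi-armed bandits. *Proceedings of the European Conference on Machine Learning*.

BAUDRY, D., KAUFMANN, E. and MAILLARD, O.-A. (2020). Sub-sampling for efficient non-parametric bandit exploration. arXiv:2010.14323.

BAUDRY, D., RUSSAC, Y. and CAPPÉ, O. (2021). On limited-memory subsampling strategies for bandits. arXiv:2106.10935.

CHAN, H. P. (2020). The multi-armed bandit problem: An efficient nonparametric solution. *Ann. Statist.* **48** 346–373. arXiv:1703.08285.

HIRA, T., BOONE, V., AYESTA, U. and VERLOOP, I. M. (2026). Learning in Markovian bandits with non-observable states and constrained decision epochs. arXiv:2606.27448.

LAI, T. L. and ROBBINS, H. (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* **6** 4–22.

MILLER, H. D. (1961). A convexity property in the theory of random variables defined on a finite Markov chain. *Ann. Math. Statist.* **32** 1260–1270.

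MOULOS, V. (2020). Finite-time analysis of round-robin Kullback–Leibler upper confidence bounds for optimal adaptive allocation with multiple plays and Markovian rewards. arXiv:2001.11201.

NEY, P. and NUMMELIN, E. (1987). Markov additive processes I. Eigenvalue properties and limit theorems. *Ann. Probab.* **15** 561–592.

NUMMELIN, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* **43** 309–318.

RAMDAS, A. (2026). Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875.

RYABKO, B. YA. (1988). Prediction of random sequences and universal coding. *Problems Inform. Transmission* **24** 87–96.

TEKIN, C. and LIU, M. (2010). Online algorithms for the multi-armed bandit problem with Markovian rewards. *48th Annual Allerton Conference on Communication, Control and Computing* 1675–1682.
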